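# Approximability of the Budgeted k-Server Disconnection Problem

Claude

*Autonomous unpublished manuscript*

An undirected network with $n$ nodes carries $k$ services, each supplied by its own server. An attacker with a fixed budget pays to destroy edges and wants to cut off as much user utility as possible. For arbitrary $k$, this *budgeted k-server disconnection problem* is the budgeted multicut problem. The published polylogarithmic guarantees known to us for general graphs allow the attacker to overspend. We give a deterministic polynomial-time algorithm that never exceeds the budget and comes within a factor $O(\log n\,(\log\log n)^2)$ of the optimum. For every fixed $k$, the factor is $O(\log n)$. Conversely, under the Exponential Time Hypothesis, there is a constant $\gamma$ such that the factor $\log n/(\log\log n)^\gamma$ cannot be achieved in polynomial time, even with one server. Under that hypothesis, the best factor is thus $\log n$ up to powers of $\log\log n$, whatever the number of servers. The main idea is that, when a minimum cut is too expensive, the corresponding maximum flow pays for a partition of the network from which an affordable attack can be extracted.

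**Keywords:** server–network disconnection; budgeted multicut; inapproximability; approximation algorithm

## 1. INTRODUCTION

Suppose that the users of a network draw services from $k$ servers, and that a user loses the utility of a service once no path leads to its server. Each edge can be destroyed at a given cost. How much utility can an attacker disconnect without spending more than a given budget?

Three objectives have been studied for such attacks. Cunningham [8] maximized the ratio of damage to cost in a directed network with one server. Hong and Choi [11] maximized damage minus cost. They showed that this is a min-cut problem for one server, admits a constant-factor approximation for fixed $k$, and admits no approximation for arbitrary $k$ unless P = NP. The third objective, maximum damage under a budget, was studied for one server by Martel et al. [14], who proved NP-hardness and gave an enumerative method.

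Approximation algorithms for the third objective have relaxed the budget. Svitkina and Tardos [17] treated the closely related maximum-size bounded-capacity cut problem with a polylogarithmic violation of the capacity. Engelberg et al. [9] considered arbitrary weights on pairs of nodes. They obtained a constant factor on trees and a bicriteria algorithm on general graphs, and showed that the problem is at least as hard to approximate as sparsest cut. A bicriteria solution does not readily give a feasible one, since a cut that is slightly too expensive may have no proper subset that disconnects anything.

In this paper, we give nearly matching bounds for the problem with a strict budget. We first show that, under the Exponential Time Hypothesis (ETH), one server already forces a factor $\log n/(\log\log n)^{O(1)}$. Sparsest cut is approximable within $O(\sqrt{\log n}\log\log n)$ [3], so under ETH the budgeted problem is strictly harder. We also show that a factor $o(\log n)$ would allow the densest subgraph value to be estimated within every polynomial factor.

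We then give a polynomial-time algorithm with factor $O(\log n\,(\log\log n)^2)$ for arbitrary $k$, and $O(\log n)$ for fixed $k$. It first lists polynomially many guesses at the pairs separated by a good cut. Either a good solution turns up along the way, or one guess is nearly correct. A linear program then selects the more reliable half of the guess, and we try to separate that half by a minimum cut. If the cut is too expensive, the maximum flow accounts for almost all of the cost of the linear program. We round only the remaining cost, because the contribution of the flow telescopes.

Several tools are borrowed. We use the tree decompositions of Räcke [16], and the random clustering of Calinescu et al. [6] with a harmonic-sum analysis as in [10]. Our spreading constraints resemble those of Bansal et al. [4], and penalized minimum cuts appear in Andersen and Lang [1]. Proposition 3.7 adapts to penalties an uncrossing argument of Chandrasekaran and Chekuri [7]; see also Beideman et al. [5]. The hardness proof uses the description of minimum cuts as closed sets due to Picard and Queyranne [15].

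The problem is defined below. Section 2 proves the lower bounds, Section 3 develops the algorithm, and Section 4 lists the remaining questions.

### 1.1. Problem Formulation

**Problem 1.1** (The budgeted $k$-server disconnection problem). *We are given an undirected graph $G=(N,E)$ with $n$ nodes, costs $c_e\in\mathbb Z_+$, a budget $B\in\mathbb Z_+$, servers $s_1,\dots,s_k\in N$, and a utility $d_i^l\in\mathbb Z_+$ of server $s_l$ for each node $i$. Find $F\subseteq E$ of cost at most $B$ that maximizes the sum of $d_i^l$ over all $i$ and $l$ such that $i$ is disconnected from $s_l$ in $G-F$.*

A *solution* is an edge set of cost at most $B$. We write $z^*$ for the optimum and assume $z^*>0$. Approximation within a factor $r$ means finding a solution of value at least $z^*/r$.

For distinct nodes $u,v$, let the *weight* $w_{uv}=w_{vu}$ be the total utility that the two nodes provide to each other. The value of a solution is the weight of the pairs it separates. When $k$ is unrestricted, the weights are arbitrary.

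For $U\subseteq N$, let $c(U)$ be the cost of the edges leaving $U$, and let $\mathrm{dscn}(U)$ be the weight of the pairs with exactly one node in $U$. We call $U$ *affordable* if $c(U)\le B$.

In Section 3 we assume that $G$ is complete and that all costs and $B$ are positive. To arrange this, add the missing edges at cost zero, replace each $c_e$ by $n^2c_e+1$, and replace $B$ by $n^2B+n^2-1$. The node partitions that fit the budget do not change.

### 1.2. Cuts and Unions of Cuts

As in [11], a single cut achieves half of the optimum.

**Lemma 1.2.** *There is an affordable set $S$ with $\mathrm{dscn}(S)\ge z^*/2$.*

**Proof.** Let $F$ be optimal, and put each component of $G-F$ into $S$ independently with probability $1/2$. Every edge leaving $S$ is in $F$. Each pair separated by $F$ is separated by $S$ with probability $1/2$. ∎

**Lemma 1.3.** *The following can be done in polynomial time.*

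*(a) Given affordable sets of total cost at most $\lambda B$ that together separate weight $W$, find a solution of value at least $W/(2\lambda+1)$.*

*(b) Given a list of affordable sets, find a solution whose value $z_0$ has this property: for every $\lambda$, each sublist of total cost at most $\lambda B$ separates weight at most $(4\lambda+2)z_0$.*

**Proof.** For (a), start with one group per set, and merge two groups whenever their combined cost is at most $B$. In the end at most one group costs $B/2$ or less, so there are at most $2\lambda+1$ groups. Take the best one.

For (b), choosing a sublist of total cost at most $B$ is a budgeted maximum coverage problem. A fraction $1-1/e>1/2$ of its optimum can be attained in polynomial time [12]. Each group formed in (a) therefore separates at most $2z_0$. ∎

## 2. A RELATED PROBLEM AND INAPPROXIMABILITY

**Problem 2.1** (Densest $p$-subgraph problem). *Given a graph $H=(V,A)$ with $\nu$ vertices and an integer $2\le p\le\nu$, compute $e(p)$, where $e(j)$ is the largest number of edges spanned by at most $j$ vertices.*

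Averaging over subsets of size $p$ gives, for every integer $\rho\ge1$,
$$e(\rho p)\le 2\rho^2e(p).\tag{1}$$

We use three known results.

* **Hardness** [13]. There is a constant $b>0$ such that, under ETH, no polynomial-time algorithm distinguishes $e(p)=\binom p2$ from $e(p)\le\nu^{-1/(\log\log\nu)^b}\binom p2$.
* **Dispersers** [18]. There is $\Lambda=(\log\nu)^{O(1)}$ such that, for any $\kappa\le\nu^2$, one can construct in polynomial time a bipartite graph with left side $V$, left degrees at most $\Lambda$, and $M\ge\kappa/\Lambda$ right nodes, in which any $\kappa$ left nodes have at least $M/2$ neighbors. (Pad the left side during the construction if $\kappa>\nu$.)
* **Expanders** [2, Chapters 21 and 22]. There is a constant $\Delta$ such that, for every $M$, one can construct in polynomial time a $\Delta$-regular multigraph on $M$ nodes whose nontrivial normalized eigenvalues have absolute value at most $1/8$.

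The reduction turns a gap $\rho$ in the number of vertices into a gap of order $\log\rho$ in utility.

**Proposition 2.2.** *Let $H$, $p$, and integers $1\le m\le|A|$ and $\rho\le\nu$ be given. Suppose that*
$$R:=\left\lfloor\log_\Delta\frac{\rho}{2\Lambda^2}\right\rfloor\ge2 .$$
*In polynomial time, one can construct a single-server instance and a positive integer $M$ such that*

*(i) if $e(p)\ge m$, then $z^*\ge RM/2$;*

*(ii) if $e(\rho p)<m$, then $z^*\le12M$.*

**Proof.** Take a disperser with $\kappa=\rho p$, and let $M$ be the size of its right side. The nodes of the instance are the server $s$, a node $t$, layers $L_1,\dots,L_R$ of $M$ nodes each, and the elements of $V$ and $A$. Identify $L_R$ with the right side of the disperser. Nodes in the layers have utility 1, and all other nodes have utility 0.

We describe most edges as arcs. Their directions serve only the analysis, and parallel edges may be merged.

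Call $(a,b)$ a *precedence* if $a\in L_R$ is a disperser neighbor of $b\in V$, or if $a\in V$ is an end of $b\in A$. Let $J$ be the number of precedences, and put $Q=2(J+1)|A|$. Add the following:

1. Arcs of cost $\Delta Q$ from $s$ to each node of $L_1$, and from each node of $L_R$ to $t$.
2. For each $j<R$, arcs of cost $Q$ from $L_j$ to $L_{j+1}$, given by the adjacency matrix of the expander.
3. For each precedence $(a,b)$, a path $s\to a\to b\to t$ whose arcs cost $|A|$ each.
4. An undirected edge of cost 1 between $s$ and each element of $A$.

The costs in items 1 and 2 form an $s$–$t$ flow of value $C=M\Delta Q$. Together with item 3, they form a flow of value $B_0=C+J|A|$. Set
$$B=B_0+|A|-m\le 3C/2 .$$
With one server, $z^*$ is the largest number of layer nodes in an affordable set $S$ with $s\notin S$.

Suppose first that $t\in S$. By flow conservation,
$$c(S)=B_0+2\cdot(\text{cost of the arcs directed out of }S)+|S\cap A|.$$
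Every arc costs at least $|A|$. Hence such a set $S$ is affordable if and only if
$$\text{no arc is directed out of }S,\quad\text{and}\quad|A\setminus S|\ge m.\tag{2}$$

To prove (i), choose $m$ edges of $H$ spanned by at most $p$ vertices. Let $N\setminus S$ consist of these $m$ nodes and all nodes from which they can be reached along arcs. Then $s\notin S$, $t\in S$, and (2) holds. Each layer has at most
$$p\Lambda\Delta^R\le \frac{\rho p}{2\Lambda}\le\frac M2$$
nodes outside $S$. This proves (i).

To prove (ii), let $S$ be affordable with $s\notin S$, and put $x_j=|S\cap L_j|/M$. Let $a_j$ be the fraction of the arcs from $L_j$ to $L_{j+1}$ that have both ends in $S$. The expander mixing lemma gives
$$a_j\le x_jx_{j+1}+\tfrac18\sqrt{x_jx_{j+1}}.\tag{3}$$

If $t\in S$, then by (2) at least $m$ edges of $H$ lie outside $S$, and so do their ends. There are more than $\rho p$ such ends. Their disperser neighbors also lie outside $S$, so $x_R\le1/2$. Condition (2) also gives $a_j=x_j$. By (3), $x_{j+1}\le1/2$ then implies $x_j\le x_{j+1}/16$. Thus $\sum_jx_j\le1$.

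If $t\notin S$, decompose the flow of items 1 and 2 into paths. The paths through $S\cap L_j$ carry $x_jC$ units, and each crosses the cut at least twice. Hence $x_j\le3/4$ for all $j$. By (3), the cut edges between $L_j$ and $L_{j+1}$ cost
$$C(x_j+x_{j+1}-2a_j)\ \ge\ C(x_j+x_{j+1})\left(1-\tfrac34-\tfrac18\right).$$
Summing over $j$ and using $B\le3C/2$ gives $\sum_jx_j\le12$. This proves (ii). ∎

**Theorem 2.3.** *The following hold for Problem 1.1, already with $k=1$.*

*(a) There is a constant $\gamma$ such that, under ETH, no polynomial-time algorithm approximates the problem within $\log n/(\log\log n)^\gamma$ for all large $n$.*

*(b) A polynomial-time approximation within $o(\log n)$ would give, for every $\epsilon>0$, a polynomial-time estimate of the densest $p$-subgraph value within a factor $\nu^\epsilon$.*

**Proof.** In Proposition 2.2 we have $\log n=\Theta(\log\nu)$, and any factor below $R/24$ distinguishes (i) from (ii).

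For (a), take $m=\binom p2$ and $\rho=\lfloor\frac12\nu^{1/(2(\log\log\nu)^b)}\rfloor$. We may assume $|A|\ge m$. By (1), the two cases of [13] imply the hypotheses of (i) and (ii), respectively. Since $R=\Omega(\log n/(\log\log n)^b)$, any $\gamma>b$ will do.

For (b), assume $\epsilon\le1$ and take $\rho=\lfloor\nu^{\epsilon/3}\rfloor$, so that $R=\Omega(\epsilon\log n)$. For large $\nu$, the algorithm yields a test that accepts every $m\le e(p)$ and rejects every $m>e(\rho p)$. By (1), the largest accepted $m$ estimates $e(p)$ within $2\rho^2\le\nu^\epsilon$. ∎

Adding servers of zero utility extends the theorem to every fixed $k$.

## 3. APPROXIMATION OF THE BUDGETED k-SERVER DISCONNECTION PROBLEM

**Theorem 3.1.** *Problem 1.1 can be approximated deterministically, without exceeding the budget, within a factor*

*(a) $O(\log n\,(\log\log n)^2)$ in polynomial time, for arbitrary $k$;*

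*(b) $O(\log n)$ in polynomial time, for every fixed $k$;*

*(c) $O(\log n)$ in time $n^{O(\log\log n)}$ times a polynomial in the input size, for arbitrary $k$.*

A *family* $P$ is a set of ordered pairs $(u,v)$ of distinct nodes. Its weight is $w(P)=\sum_{(u,v)\in P}w_{uv}$. We call $u$ the *left end* and $v$ the *right end* of the pair. The pair is *correct* for a set $U$ if $u\in U$ and $v\notin U$.

Section 3.1 shows that it suffices to find a family of large weight that is nearly correct for some affordable set. Sections 3.2 and 3.3 find such a family, or else find a good solution directly.

### 3.1. Approximation from a Nearly Correct Family

Put $\eta=2^{-22}$.

**Proposition 3.2.** *We are given a family $P$ of weight $D>0$, and a set $K$ with $c(K)\le3B$ for which every pair of $P$ is correct. Suppose that there is an affordable set $S$, not given, for which the incorrect pairs of $P$ weigh at most $\eta D$. Then a solution of value $\Omega(D/\log n)$ can be found in polynomial time.*

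**Proof.** Consider the following linear system in variables $x_a$ and $y_{ab}$, where $a,a',b$ range over $N$ and $(u,v)$ ranges over $P$:
$$y_{aa}=0,\qquad y_{ab}\le y_{aa'}+y_{a'b},\tag{4}$$
$$0\le y_{ab}\le\min\{1-x_a,\,x_b\},\qquad y_{ab}-y_{ba}=x_b-x_a,\tag{5}$$
$$\sum_{ab\in E}c_{ab}(y_{ab}+y_{ba})\le B,\tag{6}$$
$$\sum_{(u',v')\in P}w_{u'v'}(1-x_u-y_{uu'})\le\eta D\,(1-x_u),\tag{7}$$
$$\sum_{(u',v')\in P}w_{u'v'}(x_v-y_{v'v})\le\eta D\,x_v.\tag{8}$$

The system is feasible. Let $x_a$ indicate that $a\in S$, and let $y_{ab}$ indicate that $a\notin S$ and $b\in S$. The term in parentheses on the left of (7) then indicates that $u,u'\notin S$, and that of (8) indicates that $v,v'\in S$. Compute any feasible point $(x,y)$.

Define the *doubt* of a pair $(u,v)$ as $\max\{1-x_u,x_v\}$. Let $\tau$ be a weighted median of the doubts. Thus the pairs of doubt at most $\tau$ weigh at least $D/2$, and so do those of doubt at least $\tau$.

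The setting is symmetric under reversing all pairs, complementing $K$, replacing $x$ by $1-x$, and transposing $y$. We may therefore assume that
$$I=\{(u,v)\in P:1-x_u\ge\tau\}\quad\text{has}\quad w(I)\ge D/4.$$

Among the pairs of doubt at most $\tau$, compute a minimum cut separating all left ends from all right ends. These two node sets are disjoint because of $K$. If the cut costs at most $B$, it is a solution of value at least $D/2$, and we are done.

Otherwise there is a flow of value greater than $B$ from these right ends to these left ends. Write such a flow as $f_{ab}=-f_{ba}$, with $|f_{ab}|\le c_{ab}$. Between the two ends of each flow path, $x$ increases by at least $1-2\tau$. For a flow of value $\varphi$, (5) and (6) therefore give
$$0\le\sum_{ab\in E}\big[(c_{ab}-f_{ab})y_{ab}+(c_{ab}+f_{ab})y_{ba}\big]\le B-\varphi(1-2\tau).$$
Taking $\varphi>B$ shows that $\tau>0$. Now scale the flow to value exactly $B$. Then
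$$\sum_{ab\in E}\big[(c_{ab}-f_{ab})y_{ab}+(c_{ab}+f_{ab})y_{ba}\big]\le2\tau B.\tag{9}$$

Say that $a$ is *within $r$ of* $b$ if $y_{ab}\le r\tau$. This relation is not symmetric. The next lemma clusters the network at scale $\tau$, at a cost that does not depend on $\tau$.

**Lemma 3.3.** *Let $Z\subseteq N$ have at most $m$ nodes, where $m\ge1$, and let $r\ge0$ and $0<\delta\le1$. In polynomial time, one can find disjoint sets $U_\zeta\subseteq K$, $\zeta\in Z$, such that*

*(i) every node of $K$ that is within $r$ of some node of $Z$ belongs to one of the sets;*

*(ii) every node of $U_\zeta$ is within $r+\delta$ of $\zeta$;*

*(iii) $\sum_\zeta c(U_\zeta)\le9B(1+\ln m)/\delta$.*

**Proof of Lemma 3.3.** Let $Z(a,\theta)=\{\zeta\in Z:y_{a\zeta}\le\theta\tau\}$. Choose $\theta$ uniformly in $[r,r+\delta]$, and order $Z$ uniformly at random. Assign each node $a$ to the first member of $Z(a,\theta)$, and leave it unassigned if this set is empty. Let $\pi_{ab}$ be the probability that $a$ and $b$ receive different outcomes.

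Put $h=1+\ln m$ and
$$g(a,\theta)=\sum_{i=1}^{|Z(a,\theta)|}\frac1i .$$
This function is nondecreasing in $\theta$ and takes values in $[0,h]$. Let $\bar g(a)$ be its mean over $\theta\in[r,r+\delta]$.

Fix $\theta$, and write $X=Z(a,\theta)$, $X'=Z(b,\theta)$, and $\sigma=y_{ba}/\tau$. By (4), $X\cup X'\subseteq Z(b,\theta+\sigma)$. The conditional probability of different outcomes is
$$\frac{|X'\setminus X|+|X\setminus X'|}{|X\cup X'|}\le 2g(b,\theta+\sigma)-g(a,\theta)-g(b,\theta),$$
where $0/0$ is read as 0. By monotonicity, the mean of $g(b,\theta+\sigma)-g(b,\theta)$ is at most $\sigma h/\delta$. Together with the same argument for $a$ and $b$ exchanged, this gives
$$\pi_{ab}\le\bar g(b)-\bar g(a)+\frac{2h}{\delta\tau}y_{ba},\qquad \pi_{ab}\le\bar g(a)-\bar g(b)+\frac{2h}{\delta\tau}y_{ab}.$$

Multiply the first inequality by $(c_{ab}+f_{ab})/2$ and the second by $(c_{ab}-f_{ab})/2$, add them, and sum over the edges. By (9),
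$$\sum_{ab\in E}c_{ab}\pi_{ab}\le\sum_{ab\in E}f_{ab}\big(\bar g(b)-\bar g(a)\big)+\frac{2hB}{\delta}.$$
The sum on the right telescopes along each flow path, so it is at most $hB$. Hence the edges whose ends receive different outcomes have expected cost at most $3hB/\delta$.

An assignment of at most this cost can be found deterministically. Only polynomially many values of $\theta$ need to be tried. For each of them, the order can be fixed one element at a time by conditional expectations.

Let $U_\zeta$ consist of the nodes of $K$ assigned to $\zeta$. Properties (i) and (ii) are immediate, and
$$\sum_\zeta c(U_\zeta)\le 6hB/\delta+c(K)\le9hB/\delta.\qquad∎$$

We return to the proposition and choose the initial centers. Let $(u,v)\in I$. All terms on the left of (7) are nonnegative. If $u$ is within $1/2$ of $u'$, then $1-x_u-y_{uu'}\ge(1-x_u)/2>0$. So the pairs $(u',v')$ such that $u$ is within $1/2$ of $u'$ weigh at most $2\eta D$.

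Define the *load* of a node $\zeta$ as the weight of the pairs $(u,v)\in I$ with $u$ within $1/2$ of $\zeta$. By double counting, the weighted average load of the left ends of $I$ is at most $2\eta D$. Let $I_0$ consist of the pairs of $I$ whose left end has load at most $4\eta D$, and let $Z_0$ be the set of these left ends. By Markov's inequality, $w(I_0)\ge D/8$.

We now apply Lemma 3.3 repeatedly, with fewer centers each time. Put $m_0=n$, $r_0=0$, and $\delta_0=1/4$. Let $m_1$ be the least power of 16 that is at least $36(1+\ln n)$. Define
$$\delta_j=m_j^{-1/4},\quad m_{j+1}=m_j/16\quad(j\ge1),\qquad r_{j+1}=r_j+\delta_j\quad(j\ge0).$$
We perform round 0, and then rounds $j=1,2,\dots$ as long as $m_j>2^{16}$. In every round performed,
$$9(1+\ln m_j)/\delta_j\le m_{j+1}.$$
The numbers $\delta_j$ with $j\ge1$ double from round to round and are at most $1/32$. Thus all radii stay below $1/2$.

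At the start of round $j$, we have $|Z_j|\le m_j$, and each left end of $I_j$ is within $r_j$ of a node of $Z_j$. Apply Lemma 3.3 with $Z_j,m_j,r_j,\delta_j$. The resulting sets have total cost at most $m_{j+1}B$.

Let $Z_{j+1}$ consist of the centers of the sets that are not affordable. Let $I_{j+1}$ consist of the pairs of $I_j$ whose left ends lie in those sets. The conditions for the next round then hold. Every pair of $I_j\setminus I_{j+1}$ is separated by one of the affordable sets, since its right end is outside $K$. Lemma 1.3(a) gives a solution of value at least
$$\frac{w(I_j\setminus I_{j+1})}{3m_{j+1}}.\tag{10}$$

After the last round, at most $2^{16}$ centers remain, each of load at most $4\eta D$. The remaining pairs therefore weigh at most $D/16$. So the numerators in (10) sum to at least $D/16$, while the denominators sum to at most $6m_1$. Some round yields a solution of value at least $D/(96m_1)=\Omega(D/\log n)$. This proves Proposition 3.2. ∎

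### 3.2. A Short List of Blocks

Fix $S$ as in Lemma 1.2, and put $z=\mathrm{dscn}(S)$. By trying all powers of two up to twice the total weight, we may assume that we know $\hat z$ with $z\le\hat z<2z$. Define auxiliary costs
$$c'_{uv}=c_{uv}+\frac B{\hat z}\,w_{uv}.$$
Then $c'(S)\le2B$, and every set $U$ satisfies
$$c(U)\le c'(U),\qquad\mathrm{dscn}(U)\le \hat z\,c'(U)/B.\tag{11}$$

For an edge $e$ of a rooted tree with leaf set $N$, let $N_e$ be the set of leaves below $e$. Call $c'(N_e)$ the *capacity* of $e$.

Räcke [16] constructs in polynomial time a convex combination of such trees. Tree nodes are mapped to nodes of $G$, each leaf to itself, and tree edges are mapped to paths between the images of their ends. If each tree edge sends its capacity along its path, the expected load on any edge of $G$ is at most $\alpha$ times its $c'$-cost, where $\alpha=O(\log n)$. We take $\alpha\ge2$ to be an integer.

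Color a tree node black if its image is in $S$, and white otherwise. The path of every bichromatic edge crosses the cut of $S$. Hence, in some tree $T$ of the combination, the bichromatic edges have total capacity at most $2\alpha B$. The algorithm tries every tree, so we fix this one. We order $N$ by a depth-first traversal of $T$, which makes each $N_e$ an interval.

Call a tree edge *light* if its capacity is at most $B$, and *heavy* otherwise. There are at most $2\alpha$ heavy bichromatic edges. Call a pair of nodes *dirty* if its tree path contains a light bichromatic edge, and *clean* otherwise.

Put $\epsilon=2^{-26}$, and apply Lemma 1.3(b) to the sets $N_e$ of all light edges. If the dirty pairs weigh more than $\epsilon z$, this gives a solution of value $\Omega(z/\alpha)$. From now on we therefore assume that
$$\text{the dirty pairs weigh at most }\epsilon z.\tag{12}$$

**Lemma 3.4.** *The tree can be recolored so that its set $\Gamma$ of bichromatic edges has at most $4\alpha$ members, each of capacity at most $2\alpha B$. The recoloring can be chosen so that, if $\tilde S$ is the new set of black leaves, a clean ordered pair is correct for $\tilde S$ exactly when it is correct for $S$.*

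**Proof.** Deleting the bichromatic edges splits $T$ into monochromatic pieces. Call a piece *anchored* if it is incident with a heavy bichromatic edge. There are at most $4\alpha$ anchored pieces, and by (12) there is at least one.

Repeatedly merge an unanchored piece into an adjacent anchored piece, whose color it takes. In the end at most $4\alpha$ subtrees remain. Every edge between them was originally bichromatic, which proves the first assertion.

The two nodes of a clean pair either lie in one original piece, or both lie in originally anchored pieces. In the first case, neither coloring separates them. In the second case, both keep their colors. ∎

Let $\mathcal G=\tilde S\times(N\setminus\tilde S)$. By (12), $w(\mathcal G)\ge(1-\epsilon)z$. Only the dirty pairs of $\mathcal G$ can be incorrect for $S$.

The endpoints of the intervals $N_e$, $e\in\Gamma$, divide $N$ into at most $8\alpha$ intervals, which we call *atoms*. The set $\tilde S$ is a union of atoms. Guessing all atoms exactly would take time $n^{O(\log n)}$, so we guess parts of $\mathcal G$ approximately.

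**Lemma 3.5.** *Let $Q$ be a family, let $m\ge1$ be an integer, let $\xi>0$, and put $\ell=\lceil2w(Q)/\xi\rceil+1$. One can list at most $\min\{4^\ell,(\ell+1)^{4m}\}$ families, in polynomial time per family, with the following property. Whenever $X$ and $X'$ are unions of at most $m$ intervals each, some listed family is contained in $Q\cap(X\times X')$ and misses at most $4m\xi$ of its weight.*

**Proof.** Give each node the weight of the pairs of $Q$ whose left end it is. Greedily divide the order into maximal segments, each of which is a single node or weighs at most $\xi$. Two consecutive segments together weigh more than $\xi$, so there are at most $\ell$ segments.

Shrinking an interval to the union of the segments it contains loses weight at most $2\xi$. The shrunken set $X$ is a union of at most $m$ runs of segments. There are at most $\min\{2^\ell,(\ell+1)^{2m}\}$ such unions. Treat the right ends in the same way, and list the intersections of $Q$ with all resulting products. ∎

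**Lemma 3.6.** *From $T$ and $\hat z$, one can compute a list of families, called blocks, with the following property. Under (12), some of the blocks, called good, satisfy these conditions:*

*(i) they are disjoint subsets of $\mathcal G$ of total weight at least $z/2$;*

*(ii) each has weight at least $z/(4q)$;*

*(iii) in each, the dirty pairs make up at most a fraction $2^{-14}$ of the weight.*

*In polynomial time, one can achieve $q=O(\alpha\log^2\alpha)$ for arbitrary $k$, and $q=O(\alpha)$ for fixed $k$. With a list of size $n^{O(\log\log n)}$, one can achieve $q=4\alpha$ for arbitrary $k$.*

**Proof.** Classify each $(u,v)\in\mathcal G$ by the first edge $e\in\Gamma$ on the tree path from $u$ to $v$. The class of $e$ is a product $X_e\times X'_e$. Here $X_e$ is the leaf set of the component of $T-\Gamma$ at the black end of $e$, and $X'_e$ is the set of white leaves on the other side of $e$. Both sets are unions of atoms.

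Let $\beta=\lceil\log_2\alpha\rceil$. Divide the atoms into $\beta$ groups of at most $m=\lceil8\alpha/\beta\rceil$ atoms each. Subdivide every class according to the groups containing the two ends of a pair. This partitions $\mathcal G$ into at most $q=4\alpha\beta^2$ products, whose factors are unions of at most $m$ intervals.

For every tree edge $e$ of capacity at most $2\alpha B$, let $Q_e$ consist of all ordered pairs separated by $N_e$. By (11), $w(Q_e)\le4\alpha\hat z$. Apply Lemma 3.5 to each $Q_e$ with $\xi=\epsilon\hat z/(8mq)$, and take as blocks all listed families of positive weight. Since $\ell=\alpha^{O(1)}$, each edge contributes $2^{O(m\log\alpha)}=2^{O(\alpha)}=n^{O(1)}$ blocks.

Each product in our partition lies in some $Q_e$, so it contains a listed family missing at most $4m\xi\le\epsilon z/q$ of its weight. We thus obtain at most $q$ disjoint blocks in $\mathcal G$ of total weight at least $(1-2\epsilon)z$. Those violating (ii) weigh at most $z/4$ in total. Those violating (iii) weigh at most $2^{14}\epsilon z$. The rest satisfy (i).

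Taking $\beta=1$ instead gives $q=4\alpha$ and a list of size $n^{O(\log\log n)}$.

For fixed $k$, take as blocks all products of two disjoint intervals that have positive weight. Refine the atoms so that each server is an atom by itself. Every pair of positive weight contains a server. So, apart from pairs of weight zero, $\mathcal G$ is partitioned into at most $q=k(8\alpha+2k)$ blocks. Discard those violating (ii) or (iii) as before. ∎

### 3.3. Combining the Blocks by Minimum Cuts

A single block may carry only a small part of $z$. We show that a constant number of blocks either determine a cut agreeing with $S$ on a constant part of $z$, or expose an affordable set of sufficient value.

For a block $P$ and a set $U$, define
$$\mathrm{err}_P(U)=\frac{w(\{(u,v)\in P:u\notin U\})+w(\{(u,v)\in P:v\in U\})}{w(P)}.$$
For each sequence $P_1,\dots,P_{31}$ of blocks, with repetitions allowed, fix a set $K(P_1,\dots,P_{31})$ that minimizes
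$$c'(U)+192B\sum_{i=1}^{31}\mathrm{err}_{P_i}(U).\tag{13}$$
This is a min-cut problem, in which the penalties are edges to an added source and sink. Let $\mathcal K$ be the collection of these minimizers. A *cell* is an intersection of nine sets, each of which is a member of $\mathcal K$ or the complement of one.

**Proposition 3.7.** *Under (12), at least one of the following holds.*

*(a) Some affordable cell separates weight at least $z/(32q)$.*

*(b) Some $K\in\mathcal K$ has $c'(K)\le3B$, and the pairs of $\mathcal G$ that are correct for $K$ weigh at least $z/8$.*

**Proof.** Assume that (a) fails. Consider any sequence $P_1,\dots,P_{32}$ of good blocks. Write $\mathrm{err}_i=\mathrm{err}_{P_i}$, and put
$$\Phi(U)=c'(U)+192B\sum_{i=1}^{32}\mathrm{err}_i(U),\qquad\Phi^*=\min_U\Phi(U).$$
Lemma 3.6(iii) gives $\mathrm{err}_i(S)\le2^{-13}$, so $\Phi^*\le\Phi(S)\le3B$.

Let $K_i$ be the minimizer of (13) for the sequence with $P_i$ omitted. Then
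$$\Phi(K_i)-192B\,\mathrm{err}_i(K_i)\le\Phi^*.\tag{14}$$
In particular,
$$c'(K_i)\le3B,\qquad\mathrm{err}_j(K_i)\le1/64\quad(j\ne i).\tag{15}$$

Call $i$ *right-bad* if the pairs of $P_i$ with right end in $K_i$ weigh more than $w(P_i)/4$. Call it *left-bad* if the pairs with left end outside $K_i$ weigh more than $w(P_i)/4$. We claim that there are at most eight indices of each kind.

Suppose that nine indices are right-bad, and number them $1,\dots,9$. Let $V_j$ be the set of nodes lying in at least $j$ of $K_1,\dots,K_9$. Let $Y_i$ be the cell of nodes lying in $K_i$ and in none of the other eight sets. Let $\chi$ be the $c'$-cost of the edges joining two different sets $Y_i$.

An edge is cut by at least as many of the $K_i$ as of the $V_j$. An edge counted in $\chi$ is cut by two of the former and none of the latter. Also, each error function is affine in the indicator vector of its argument, and the indicator vectors of the $V_j$ and of the $K_i$ have the same sum. With (14), this gives
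$$\sum_{j=1}^9\Phi(V_j)+2\chi\le\sum_{i=1}^9\Phi(K_i)\le9\Phi^*+192B\sum_{i=1}^9\mathrm{err}_i(K_i).\tag{16}$$

Since $V_9\subseteq K_i\subseteq V_1$, we have $\mathrm{err}_i(K_i)\le\mathrm{err}_i(V_1)+\mathrm{err}_i(V_9)$. Consequently,
$$\Phi(V_1)+\Phi(V_9)\ge c'(V_1)+192B\sum_{i=1}^9\mathrm{err}_i(K_i).$$
Moreover, $\Phi(V_2)\ge c'(V_2)$, and $\Phi(V_j)\ge\Phi^*$ for $3\le j\le8$. The sets $Y_i$ partition $V_1\setminus V_2$. Substituting in (16), we obtain
$$\sum_{i=1}^9c'(Y_i)\le c'(V_1)+c'(V_2)+2\chi\le3\Phi^*\le9B.$$

Thus some $Y_i$ is affordable. It separates every pair of $P_i$ that has its right end in $K_i$ and is correct for the other eight sets. By (15), these pairs weigh at least
$$\left(\tfrac14-\tfrac8{64}\right)w(P_i)\ge\frac z{32q}.$$
This contradicts the failure of (a). For left-bad indices, reverse all pairs and complement all sets. The claim follows.

Now draw $P_1,\dots,P_{32}$ independently from the good blocks, with probabilities proportional to their weights. In every outcome, at least 16 indices are bad in neither sense. For such an index $i$, at least half of the weight of $P_i$ is correct for $K_i$.

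All the pairs $(K_i,P_i)$ have the same distribution. Hence, with probability at least $1/2$, at least half of $P_{32}$ is correct for $K(P_1,\dots,P_{31})$. Fix the first 31 blocks so that this probability remains at least $1/2$, and let $K$ be their minimizer. The good blocks are disjoint and weigh at least $z/2$ in total. So the pairs of $\mathcal G$ that are correct for $K$ weigh at least $z/8$. Together with (15), this proves (b). ∎

We can now state the whole procedure.

**Algorithm 3.8.** ***Budgeted Disconnection***

Perform Steps 1–4 for every guess $\hat z$ and every tree $T$ in the decomposition for $c'$. Return the best solution recorded.

STEP 1. Apply Lemma 1.3(b) to the sets $N_e$ of the light edges, and record the solution.

STEP 2. Compute the blocks of Lemma 3.6 and the collection $\mathcal K$. Record the cut of every affordable cell.

STEP 3. For every $K\in\mathcal K$ with $c'(K)\le3B$, apply Lemma 3.5 to $Q=K\times(N\setminus K)$, with $m=8\alpha$ and $\xi=\hat z/(128m)$.

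STEP 4. For every family $P$ of positive weight listed in Step 3 for which (4)–(8) is feasible, run the procedure of Proposition 3.2 on $P$ and its set $K$. Record the solution.

**Proof of Theorem 3.1.** Every recorded solution respects the budget. The number of cells is polynomial in the number of blocks. In Step 3, (11) gives $w(Q)\le3\hat z$. Hence $\ell=O(\alpha)$, and each set $K$ gives only $4^\ell=n^{O(1)}$ families. The running times now follow from Lemma 3.6.

Consider the guess and the tree fixed in Section 3.2. If (12) fails, Step 1 records a solution of value $\Omega(z/\alpha)$. If Proposition 3.7(a) holds, Step 2 records one of value $\Omega(z/q)$.

Otherwise, let $K$ be as in Proposition 3.7(b). Both $\tilde S$ and its complement are unions of at most $8\alpha$ intervals. Step 3 therefore lists a family $P\subseteq\mathcal G$, all of whose pairs are correct for $K$, with
$$w(P)\ge z/8-\hat z/32\ge z/16.$$
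The pairs of $P$ that are incorrect for $S$ are dirty, so they weigh at most $\epsilon z\le\eta\,w(P)$. By Proposition 3.2, Step 4 records a solution of value $\Omega(z/\log n)$.

Since $z\ge z^*/2$, the approximation factor is $O(q+\log n)$. The three choices of $q$ in Lemma 3.6 give (a), (b), and (c). ∎

## 4. FURTHER RESEARCH

Under ETH, Theorems 2.3 and 3.1 determine the approximability of the budgeted problem up to powers of $\log\log n$. For fixed $k$, the factor $O(\log n)$ cannot be improved to $o(\log n)$, provided that the densest $p$-subgraph value is hard to estimate within some polynomial factor.

We do not know whether $O(\log n)$ can be achieved in polynomial time for arbitrary $k$. The additional loss arises only from the subdivision in Lemma 3.6. We also do not know whether a logarithmic lower bound follows from P ≠ NP alone. Finally, the enumerations in Algorithm 3.8 give a polynomial of very high degree, and a practical algorithm with the same guarantee would need a different way of finding the nearly correct family.
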